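# Optimal Rates of (Locally) Differentially Private Heavy-tailed Bandits with Unbounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-armed bandits (MAB) under pure central and local differential privacy (DP/LDP) when each reward distribution has a bounded *central* $(1+v)$-th moment and the means are arbitrary real numbers. Existing private algorithms for heavy-tailed rewards need a bound on the means. Without one, no mean can be privately estimated to any uniform accuracy. We show that optimal regret is attainable nevertheless. In the first part, we give an $\epsilon$-DP algorithm whose regret bound depends only on the gaps and is optimal up to a constant. In the second part, we do the same under $\epsilon$-LDP, where one new term appears: $\epsilon^{-2}\Delta_{\max}\log\log\Delta_{\max}$, with $\Delta_{\max}$ the *largest* gap. This term is paid once, whatever the number of arms, and we prove that it is unavoidable. Both upper bounds are black-box reductions from central to raw moments. Finally, we show that locally private best-arm identification pays the iterated logarithm once per arm.

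## 1 INTRODUCTION

Bandit algorithms are often run on prices, incomes or medical costs. Such rewards are sensitive, and they are seldom bounded. Tao et al. (2022) initiated the study of private MAB with heavy tails under the raw moment assumption $\mathbb E|X|^{1+v}\le u$, where $v\in(0,1]$. They remark that this assumption and its central version $\mathbb E|X-\mu|^{1+v}\le u$ imply each other.

However, passing from the central moment to the raw one replaces $u$ by $2u+2|\mu|^{1+v}$. The learner must then know a range for the means, and its regret bound grows polynomially with that range. Yet adding a constant to all rewards changes no gap, and without privacy no range is needed (Bubeck et al., 2013). Under pure privacy there is an obstacle: estimating a mean in $[-D,D]$ takes $\Omega(\log D/\epsilon)$ samples centrally and $\Omega(\log D/\epsilon^2)$ samples locally (Kamath et al., 2020; Li et al., 2023). We therefore ask: *does a private bandit algorithm have to know, or learn, where its rewards lie?*

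It has to do neither. Our contributions are as follows (see also Table 1).

- In Section 4, we convert any $\epsilon$-DP algorithm for raw moments into one for central moments and arbitrary means. The overhead is $O(\frac{\log T}{\epsilon}\sum_a\Delta_a)$, and the resulting regret bound is optimal for every vector of means.
- In Section 5, we give an $\epsilon$-LDP conversion. Its overhead contains the extra term $\epsilon^{-2}\Delta_{\max}\log\log\Delta_{\max}$, which is necessary even for deterministic rewards. If the local randomizers are scheduled in advance, the iterated logarithm in the lower bound becomes a single logarithm.
- We also determine the local sample complexity of identifying the best of $K$ well-separated arms with error probability at most $1/(10K)$.

**Table 1.** Our results. The means are unrestricted, sums run over suboptimal arms, and $\Lambda=\log\log(\Delta_{\max}+16)$.

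| Problem | Upper bound | Lower bound |
|---|---|---|
| $\epsilon$-DP regret | $O\big(\frac{\log T}{\epsilon}\sum(\Delta_a^{-1/v}+\Delta_a)\big)$ | matching as $T\to\infty$ |
| $\epsilon$-LDP regret | $O\big(\frac{\log T}{\epsilon^2}\sum(\Delta_a^{-(2+v)/v}+\Delta_a)+\frac{\Delta_{\max}\Lambda}{\epsilon^2}\big)$ | first term matching as $T\to\infty$; $\Omega(\Delta_{\max}\min\{T,\Lambda/\epsilon^2\})$ in the worst case |
| $\epsilon$-LDP identification, gaps in $[200,D]$, error $\beta\le\frac1{10K}$ | $O\big(\frac K{\epsilon^2}(\log\frac1\beta+\log\log D)\big)$ | matching |

The technical lemmas and full proofs are in the appendix.

## 2 RELATED WORK

Tao et al. (2022) extend the private Successive Elimination (SE) algorithm of Sajed and Sheffet (2019) to bounded raw moments. Zhou and Zhang (2024) found a flaw in their local bound and gave the correct minimax rate. Accordingly, our local exponent is $(2+v)/v$ instead of $1/v$. The closest work to ours is Wu et al. (2023). They treat central moments of order at least two under central DP, with means in a known interval $[-D,D]$, and locate each mean by a private histogram. For best *quantile* arm identification under central DP, Nikolakakis et al. (2021) already observed that comparison can avoid the range dependence of estimation. We know of no range-free regret bound in the local model.

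Our local results build on communication complexity. Comparing two $n$-bit numbers takes $\Theta(\log n)$ bits (Nisan, 1993; Viola, 2015), and Joseph et al. (2020) relate two-party communication to local privacy. Together, these results yield an iterated logarithm for two noiseless populations with a known range, at constant confidence. Our upper bound handles heavy tails, no range, confidence $1-O(1/T)$, and $K$ arms that share the cost of one comparison. Our lower bounds use a short analytic form of the discrepancy-to-information argument of Braverman and Weinstein (2016), with the Hilbert kernel as in Kwapień and Pełczyński (1970). They also use the direct-sum method (Bar-Yossef et al., 2004) and augmented indexing (Miltersen et al., 1998).

Our algorithms borrow noisy binary search (Feige et al., 1994), random Fourier features (Rahimi and Recht, 2007), and the reporting of remainders, which Joseph et al. (2019) use for local Gaussian estimation.

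## 3 PRELIMINARIES

### 3.1 MAB with Heavy-tailed Rewards

There are $K\ge2$ arms and a known horizon $T$. A pull of arm $a$ gives an independent reward with mean $\mu_a\in\mathbb R$. Let $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$, $\Delta_{\max}=\max_a\Delta_a$ and $\Gamma=\sum_a\Delta_a$. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$.

The parameters $u$ and $v\in(0,1]$ are known, and we rescale so that $u=1$. Our only assumption on the rewards is then
$$\mathbb E|X_a-\mu_a|^{1+v}\le1\quad\text{for all }a. \tag{1}$$
It implies $\mathbb E|X_a-\mu_a|\le1$, and hence $\mathbb P(|X_a-\mu_a|\ge t)\le1/t$.

Hidden constants depend at most on $v$, and $C$ denotes a sufficiently large constant. In upper bounds we assume $T\ge\max\{K,10^5\}$, since otherwise round-robin play has regret $O(\Gamma)$. An event of probability $O(1/T)$ adds $O(\Delta_{\max})$ to the regret. We analyze subroutines as if they ran to completion, because stopping at the horizon only lowers the regret.

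### 3.2 Differential Privacy

Throughout, $\epsilon\in(0,1]$.

**Definition 1 (DP).** An algorithm is $\epsilon$-DP if changing one entry of the reward stream changes the probability of any action sequence by a factor of at most $e^\epsilon$.

**Definition 2 (LDP).** In round $t$, an $\epsilon$-LDP algorithm uses its own coins and the earlier reports to choose an arm and a randomizer $Q_t$. It sees only a report drawn from $Q_t(\cdot\mid x_t)$. The randomizer satisfies $Q_t(\cdot\mid x)\le e^\epsilon Q_t(\cdot\mid x')$ for all $x,x'\in\mathbb R$.

We use the Laplace mechanism and the exponential mechanism (McSherry and Talwar, 2007). Given scores $q_j$ of sensitivity $1/m$, the latter selects $j$ with probability proportional to $e^{\epsilon mq_j/2}$, and is $\epsilon$-DP.

To treat both models together, put $\kappa=1$ for DP and $\kappa=2$ for LDP. The following guarantee for raw moments is standard.

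**Lemma 1.** Suppose $\mathbb E|X_a|^{1+v}\le217^2$ for all $a$. In either model, private SE with truncation has regret
$$O\Big(\frac{\log T}{\epsilon^\kappa}\sum_{\Delta_a>0}\Delta_a\big(1+\Delta_a^{-\kappa(1+v)/v}\big)\Big).$$

A *centered copy* of an instance is obtained by deleting some suboptimal arms and subtracting one number from all rewards, so that the remaining means lie in $[-216,216]$. By (1), every centered copy satisfies the hypothesis of Lemma 1. For a private base algorithm $\mathcal B$, let $\overline{\mathcal R}_T(\mathcal B)$ be the supremum of its regret over the centered copies of the given instance.

## 4 DP HEAVY-TAILED MAB WITH UNBOUNDED MEANS

We begin with a step common to both models. Call $(\mathcal S,G)$ *valid* if $G\ge1$, the set $\mathcal S\subseteq[K]$ contains all optimal arms, and every gap in $\mathcal S$ is at most $G$.

Given a valid pair, we reduce the rewards modulo a number much larger than $G$. With high probability this translates all of them by the same amount, which the learner never finds out.

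> **Algorithm 1: Fold and Center** (input: $\mathcal S$, $G$, base algorithm $\mathcal B$)
> 1. Let $M=3GT^3$, draw $\phi$ uniformly from $[0,M)$, and put $F(x)=(x+\phi)\bmod M$.
> 2. Let $h=\max\{1,G/T\}$. For each $a\in\mathcal S$, use $O(\epsilon^{-\kappa}\log T)$ pulls to obtain a private estimate $\hat\mu_a$ of $F(\mu_a)$ with accuracy $72h$ (Appendix B).
> 3. Let $c=\max_a\hat\mu_a$. If $h>1$, play a maximizer until the end.
> 4. Otherwise run $\mathcal B$ on $\{a\in\mathcal S:\hat\mu_a\ge c-144\}$, replacing each reward $x$ by $F(x)-c$.

**Lemma 2.** On a valid pair, Algorithm 1 has regret at most
$$\overline{\mathcal R}_T(\mathcal B)+O(\epsilon^{-\kappa}\Gamma\log T)+144\,G\,\mathbb I\{G>T\}.$$

A central curator can compare two users' rewards directly, and this yields a valid pair with constant $G$. Given $m$ rewards from each of the arms $a,b$, let $f(a,b)$ be the fraction of indices $i$ with $x_{a,i}\ge x_{b,i}-21$.

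> **Algorithm 2: DP Screening**
> 1. Pull each arm $m=\lceil C\epsilon^{-1}\log T\rceil$ times.
> 2. Select an arm $o$ by the exponential mechanism with scores $q_a=\min\{0.8,\min_bf(a,b)\}$.
> 3. For each $a$, draw $m$ fresh rewards from $a$ and $m$ from $o$. Put $a$ in $\mathcal S$ if $f(a,o)+\mathrm{Lap}(\frac1{m\epsilon})\ge\frac12$.
> 4. Run Algorithm 1 on $(\mathcal S\cup\{o\},82)$.

The cap in step 2 spreads $o$ over the nearly optimal arms, which keeps the many pulls of $o$ in step 3 cheap.

**Theorem 1.** If $\mathcal B$ is $\epsilon$-DP, so is Algorithm 2.

**Theorem 2 (DP Upper Bound).** Under (1), Algorithm 2 has regret at most $\overline{\mathcal R}_T(\mathcal B)+O(\Gamma\log T/\epsilon)$. With the base algorithm of Lemma 1,
$$\mathcal R_T=O\Big(\frac{\log T}{\epsilon}\sum_{\Delta_a>0}\big(\Delta_a^{-1/v}+\Delta_a\big)\Big).$$

The usual change of measure, with a rare large reward as in Tao et al. (2022), shows that both terms are needed. We state the result for both models.

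**Theorem 3 (Instance-dependent Lower Bound).** Suppose a private algorithm has regret $O(T^{3/4})$ on each fixed instance satisfying (1), with a constant that may depend on the instance. Then on every instance with deterministic rewards,
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\Omega\Big(\frac1{\epsilon^\kappa}\sum_{\Delta_a>0}\Delta_a\big(1+\Delta_a^{-\kappa(1+v)/v}\big)\Big).$$

**Remark 1.** The conversion uses only $\mathbb E|X_a-\mu_a|\le1$, and with high probability $\mathcal B$ receives exact translates of the rewards. It therefore also applies to algorithms for Gaussian rewards or for higher moments. The same holds for the local conversion below.

## 5 LDP HEAVY-TAILED MAB WITH UNBOUNDED MEANS

In the local model nobody sees two rewards, so screening is unavailable. We instead keep all arms and estimate $\Delta_{\max}$ within a constant factor.

Fix a reference arm $o$ and define the scale of arm $a$ by
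$$w_a=\log_4(|\mu_a-\mu_o|+16)-2\ \ge0 .$$
Call a yes/no query *reliable* if, given the past, its answer is correct with probability at least $11/12$.

**Lemma 3.** For each integer $i\ge1$, there is an $\epsilon$-LDP query "is $w_a\ge i$?" that uses $O(\epsilon^{-2})$ pulls of $a$ and of $o$, and is reliable whenever $|w_a-i|\ge1/2$.

A separate binary search for each $w_a$ would pay an iterated logarithm $K$ times. We need only $\max_aw_a$, so we let the arms share one search.

Draw $\xi$ uniformly from $\{0,\dots,T^2-1\}$ and define the *label* $y_a=\lfloor(w_a+\xi)/T^2\rfloor$. For $k\ge1$, the question $y_a\ge k$ is the query $w_a\ge kT^2-\xi$. A *probe* of $a$ locates $y_a$ in a list of at most $T^2$ integers by noisy binary search (Lemma 5(a)). All searches are run with failure probability $T^{-2}$.

> **Algorithm 3: LDP Diameter Search**
> 1. Draw $\xi$, and draw $o$ uniformly from $[K]$.
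> 2. Probe every arm against $T,T^2,\dots,T^T$. Let $n\in[T]$ be least such that all labels are below $T^n$. If there is no such $n$, play arbitrarily. Otherwise regard the labels as $n$-digit strings in base $T$.
> 3. Start with an empty string $\sigma$ and empty slots $1,\dots,n$. Call Visit$(a)$ for $a=1,\dots,K$.
> 4. For $j=1,\dots,n$: if slot $j$ holds an arm, take it out and visit it. Afterwards let $y^*$ be $\sigma$ padded with trailing zeros to $n$ digits.
> 5. Put $i_0=\max\{0,y^*T^2-\xi\}$. For each $a$, estimate $w_a-i_0$ by Lemma 5(b) with $N=T^2$. Let $\hat w$ be $i_0$ plus the largest estimate.
> 6. Run Algorithm 1 on $([K],G)$, where $G=2\cdot4^{\hat w+5}$.
>
> **Visit$(a)$.** With one probe, learn the length $k$ of the longest common prefix of $y_a$ and $\sigma$ and, if $k<n$, digit $k+1$ of $y_a$.
> - If $k=n$, or if $k<|\sigma|$ and that digit is less than $\sigma_{k+1}$, drop $a$.
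> - Otherwise drop the arms in slots above $k$, set $\sigma$ to the first $k+1$ digits of $y_a$, and put $a$ in slot $k+1$.

Dropping an arm affects only steps 3 and 4.

**Theorem 4.** If $\mathcal B$ is $\epsilon$-LDP, so is Algorithm 3.

Recall that $\Lambda=\log\log(\Delta_{\max}+16)$.

**Lemma 4.** If $\Lambda<T$, then with probability at least $1-5/T$, step 2 finds an $n$ with $(n-1)\log T\le\Lambda$, and
$$\Delta_{\max}\le G\le128(\Delta_{\max}+16).$$

**Theorem 5 (LDP Upper Bound).** Under (1), Algorithm 3 has regret at most $\overline{\mathcal R}_T(\mathcal B)+O(\epsilon^{-2}(\Gamma\log T+\Delta_{\max}\Lambda))$. With the base algorithm of Lemma 1,
$$\mathcal R_T=O\Big(\frac{\log T}{\epsilon^2}\sum_{\Delta_a>0}\big(\Delta_a^{-\frac{2+v}{v}}+\Delta_a\big)+\frac{\Delta_{\max}\log\log(\Delta_{\max}+16)}{\epsilon^2}\Big).$$

The first term is optimal by Theorem 3. The next result shows that the second is needed.

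**Theorem 6 (LDP Large-gap Lower Bound).** Let $D$ exceed an absolute constant. For every $K\ge2$, every $T$ and every $\epsilon$-LDP algorithm, some instance with deterministic rewards and $D^{1/3}\le\Delta_{\max}\le D$ has
$$\mathcal R_T\ge\Omega\big(\Delta_{\max}\min\{T,\ \epsilon^{-2}\log\log D\}\big).$$
If the randomizer for the $i$-th pull of arm $a$ depends only on $(a,i)$ and the algorithm's coins, then $\log\log D$ can be replaced by $\log D$.

In the hard instance, two values $x>y$ are drawn with probability proportional to $1/(x-y)$, so that all scales of the gap are about equally likely. We compare this law with its mirror image. Their difference is the Hilbert kernel, which is nearly orthogonal to every product of a function of $x$ and a function of $y$. The likelihood of a local transcript is such a product.

**Remark 2.** For fixed $K,T,\epsilon$ and large enough gaps, every local algorithm spends a constant fraction of its rounds on suboptimal arms in some instance. Centrally that fraction is $O(K\log T/(\epsilon T))$. So the second term of Theorem 5 cannot be absorbed into the first in general. It is absorbed whenever $\Delta_{\max}\le e^T$, so for gaps of any practical size the unknown location costs only a constant factor.

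The search can be shared because regret allows us to ignore gaps below $\Delta_{\max}/T$. Exact identification does not allow this.

**Theorem 7 (LDP Identification).** Let $D\ge400$ and $\beta\le1/(10K)$. Consider the instances satisfying (1) that have a unique best arm and all other gaps in $[200,D]$. The smallest budget of pulls with which an $\epsilon$-LDP algorithm finds the best arm with probability at least $1-\beta$ on all of them is
$$\Theta\Big(\frac K{\epsilon^2}\Big(\log\frac1\beta+\log\log D\Big)\Big).$$

## 6 CONCLUSIONS

Private bandits with heavy-tailed rewards do not need a range for the means. Centrally, the optimal regret is a function of the gaps of the usual form. Locally, there is one further term, an iterated logarithm in the largest gap, and it is tight in the worst case.

Our study is theoretical, and the constants are not optimized. Two questions remain. First, how does the local cost pass from $\log D$ to $\log\log D$ as more updates of the randomizer are allowed? Second, what is the identification complexity at constant confidence when $K$ is close to $\log D$?

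## A TECHNICAL LEMMAS

**Lemma 5 (Noisy Search).** Let $w$ be an unknown real number, accessed through queries "is $w\ge i$?", and let $\delta\le1/2$. With $O(\log(N/\delta))$ queries one can do each of the following with probability at least $1-\delta$.

(a) Locate $w$ in a list of $N$ thresholds, all of which are reliable.

(b) Find $\hat w\in[\bar w-3,\bar w]$, where $\bar w$ is $w$ clipped to $[0,N]$, provided every $i\in[N]$ with $|i-w|\ge1/2$ is reliable.

*Proof.* Part (a) is the walk of Feige et al. (1994). Take a balanced search tree whose leaves are the $N+1$ intervals, and hang an infinite path from each leaf. At each step, query the finite endpoints of the current node's interval. If an answer excludes that interval, move up. Otherwise move down, querying the splitting threshold if there is one.

With conditional probability at least $3/4$, all answers in a step are right, and the walk moves toward the far end of the correct path. By Azuma's inequality, after $O(\log(N/\delta))$ steps its net progress exceeds the depth of the tree with probability at least $1-\delta$. It is then on the correct path.

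For (b), run (a) with error $\delta/3$ on each residue class of $[N]$ modulo 3. Each run reports the largest threshold in its class that is at most $w$, or 0 if there is none. At most one class contains an unreliable threshold. Hence at least two reports lie in $[\bar w-3,\bar w]$, and so does the median of the three. ∎

**Lemma 6 (Hilbert's Inequality).** For finitely supported complex sequences $f,g$ on $\mathbb Z$,
$$\Big|\sum_{x\ne y}\frac{f(x)g(y)}{x-y}\Big|\le\pi\|f\|_2\|g\|_2 .$$
This follows from Parseval's identity, because $\sum_{d\ne0}e^{\mathrm id\theta}/d=\mathrm i(\pi-\theta)$ on $(0,2\pi)$.

**Lemma 7 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** For probability measures $P,P'$ and any event $E$,
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

**Proof of Lemma 1.** Let $u_0=217^2$. In epoch $\tau\ge1$, put $\eta=2^{-\tau}$ and $B=(2u_0/\eta)^{1/v}$. Pull each surviving arm $n_\tau=\lceil C(B/(\epsilon\eta))^\kappa\log T\rceil$ times and average the values $x\,\mathbb I\{|x|\le B\}$. Centrally, add $\mathrm{Lap}(2B/(n_\tau\epsilon))$ to the average. Locally, add $\mathrm{Lap}(2B/\epsilon)$ to each value. Remove the arms that trail the leader by more than $2\eta$.

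The truncation bias is at most $u_0B^{-v}=\eta/2$. The truncated second moment is at most $u_0B^{1-v}=B\eta/2$. Centrally, Bernstein's inequality and the Laplace tail show that the remaining error exceeds $\eta/2$ with probability at most $3\exp(-\Omega(n_\tau\epsilon\eta/B))$. Locally, each report has sub-exponential norm $O(B/\epsilon)$, which gives the bound $2\exp(-\Omega(n_\tau(\epsilon\eta/B)^2))$. Both bounds are at most $T^{-2}$.

At most $T$ estimates are begun, so all are $\eta$-accurate with probability at least $1-1/T$. In that case the optimal arms survive, and arm $a$ is removed by the end of the first epoch with $4\eta<\Delta_a$. Since $B/\eta=O(\eta^{-(1+v)/v})$, a geometric sum bounds its number of pulls by $O(\epsilon^{-\kappa}(1+\Delta_a^{-\kappa(1+v)/v})\log T)$. ∎

## B OMITTED PROOFS FOR SECTION 4 (central differential privacy)

**Proof of Lemma 2.** Let $J=[\mu^*-G-T^2,\ \mu^*+T^2]$. Its length is at most $M/T$. So with probability at least $1-1/T$ the map $F$ has no jump in $J$, and $F(x)=x-s_0$ on $J$ for some $s_0$. Fix such a $\phi$. For $a\in\mathcal S$,
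$$\mathbb P\big(|F(X_a)-F(\mu_a)|\ge t\big)\le1/t\qquad(0<t\le T^2). \tag{2}$$
Note also that $M/h\le3T^4$.

*Step 2, central model.* Draw $m=\lceil C\epsilon^{-1}\log T\rceil$ rewards of arm $a$. Score each multiple $g$ of $h$ in $[0,M+h]$ by the fraction of folded rewards within $11h$ of $g$, and apply the exponential mechanism.

By (2), the grid point nearest $F(\mu_a)$ has expected score at least $0.9$. Points at distance at least $21h$ have expected score at most $0.1$. By Hoeffding's inequality, all scores are within $0.1$ of their expectations with probability at least $1-T^{-2}/2$. A distant point is then selected with probability at most $O(T^4)e^{-0.3\epsilon m}\le T^{-2}/2$.

*Step 2, local model.* Put $w=F(\mu_a)/(24h)\in[0,T^4]$. To query $i$, let $\lceil C\epsilon^{-2}\rceil$ users report $\mathbb I\{F(x)\ge24hi\}+\mathrm{Lap}(1/\epsilon)$, and compare the average with $1/2$.

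If $|w-i|\ge1/2$, each indicator is correct with probability at least $11/12$ by (2). The query is then reliable by Chebyshev's inequality. Lemma 5(b) gives $\hat\mu_a=24h\hat w$ within $72h$ of $F(\mu_a)$, with probability at least $1-T^{-2}$.

*Regret.* In both models step 2 costs $O(\epsilon^{-\kappa}\Gamma\log T)$, and all its estimates are accurate with probability at least $1-1/T$. Assume they are. If $h>1$, the chosen arm has gap at most $144h=144G/T$, so step 3 costs at most $144G$.

If $h=1$, then $c\le F(\mu^*)+72$, so every optimal arm is kept. Every kept arm has $F(\mu_a)\in[c-216,c+72]$. Hence the kept arms with rewards $x-s_0-c$ form a centered copy. Step 4 coincides with the run of $\mathcal B$ on this copy unless some reward falls outside $J$, which has probability at most $T\cdot T^{-2}$. ∎

**Proof of Theorem 1.** Changing one reward changes each $f(a,b)$, each $q_a$ and each grid score by at most $1/m$. So every selection or noisy comparison is $\epsilon$-DP. The rounds are partitioned into blocks, each read by exactly one such mechanism or by $\mathcal B$. The blocks, and the maps applied to individual rewards, depend only on independent coins and on earlier private outputs. Given those outputs, a changed reward affects only the mechanism of its own block. ∎

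**Proof of Theorem 2.** For independent rewards, $X_a-X_b$ deviates from its mean by 20 or more with probability at most $0.1$. Therefore
$$\mathbb Ef(a,b)\ge0.9\ \text{ if }\mu_a\ge\mu_b-1,\qquad \mathbb Ef(a,b)\le0.1\ \text{ if }\mu_a\le\mu_b-41 .$$

Let $\mathcal E$ be the event that all fractions from step 1 are within $0.1$ of their expectations. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, arms with gap at most 1 have the largest possible score $0.8$, and arms with gap at least 41 have score at most $0.2$. So $\Delta_o\le41$ except with probability $Ke^{-0.3\epsilon m}\le1/T$.

By Hoeffding's inequality and the Laplace tail, with probability at least $1-1/T$ step 3 keeps all optimal arms and no arm with gap above $\Delta_o+41$. Thus the pair in step 4 is valid with probability $1-O(1/T)$.

Steps 1–3 cost $m(2\Gamma+K\Delta_o)$. There are two cases.

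- If at least $K/2$ arms have gap at most 1, then on $\mathcal E$ each arm is selected with probability at most $2/K$. Hence $\mathbb E[K\Delta_o\mathbb I_{\mathcal E}]\le2\Gamma$.
- Otherwise $\Gamma\ge K/2$, and $\Delta_o\le41$ gives $K\Delta_o\le82\Gamma$.

In both cases the cost is $O(m\Gamma)$. Lemmas 2 and 1 complete the proof. ∎

**Proof of Theorem 3.** Fix a suboptimal arm $a$, let $N_a$ be its number of pulls, and put $p=\min\{1,(4\Delta_a)^{(1+v)/v}\}$. In the alternative instance, arm $a$ pays $X'=\mu_a+2\Delta_a/p$ with probability $p$, and $X'=\mu_a$ otherwise. Its mean is $\mu^*+\Delta_a$. Condition (1) is trivial if $p=1$. Otherwise
$$\|X'-\mathbb EX'\|_{1+v}\le2\|X'-\mu_a\|_{1+v}=4\Delta_ap^{-v/(1+v)}=1 .$$

In the central model, let $P,P'$ be the laws of the action sequence in the two instances. Let $\mathcal A(\mathbf a\mid\mathbf x)$ be the probability of the sequence $\mathbf a$ on the stream $\mathbf x$. Then $P(\mathbf a)=\mathcal A(\mathbf a\mid\mu_{a_1},\dots,\mu_{a_T})$. Also, $P'(\mathbf a)$ is the expectation of the same quantity after each of the $N_a$ entries of arm $a$ is altered independently with probability $p$. Group privacy and Jensen's inequality give $P'(\mathbf a)\ge e^{-\epsilon pN_a}P(\mathbf a)$. Hence $\mathrm{KL}(P\|P')\le\epsilon p\,\mathbb EN_a$.

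In the local model, let $P,P'$ be the laws of the transcript. For a pull of $a$, let $q_0,q_1$ be the report densities at the two reward values, and put $q_p=(1-p)q_0+pq_1$. Since $|q_1-q_0|\le(e^\epsilon-1)q_p$,
$$\mathrm{KL}(q_0\|q_p)\le\int\frac{p^2(q_1-q_0)^2}{q_p}\le3\epsilon^2p^2 .$$

By the chain rule, in both models $\mathrm{KL}(P\|P')\le3(\epsilon p)^\kappa\,\mathbb EN_a$. Lemma 7 with $E=\{N_a\ge T/2\}$ shows that the two regrets sum to at least $\frac14T\Delta_ae^{-\mathrm{KL}(P\|P')}$. Therefore
$$\mathbb EN_a\ge\frac{(1/4-o(1))\log T}{3(\epsilon p)^\kappa}.$$
Multiply by $\Delta_a$ and sum over $a$. ∎

## C OMITTED PROOFS FOR SECTION 5 (local differential privacy)

**Proof of Lemma 3.** Let $s=4^{i+2}\ge64$ and $d=|\mu_a-\mu_o|$. The learner draws $\theta$ from the Cauchy law of scale $1/s$, and $\psi$ uniformly from $[0,2\pi)$. It pulls each of $a$ and $o$ exactly $\lceil\epsilon^{-2}\rceil$ times, using separate pulls if $a=o$. Each user reports
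$$\cos(\theta x+\psi)+\mathrm{Lap}(2/\epsilon).$$

Let $Y_a,Y_o$ be the two averages and $U=2Y_aY_o$. Given $(\theta,\psi)$, the averages are independent and have second moments at most 9, so $\mathbb EU^2\le324$. Averaging over $\psi$ and then over $\theta$,
$$\mathbb EU=\mathbb E\cos\big(\theta(X_a-X_o)\big)=\mathbb Ee^{-|X_a-X_o|/s}.$$
The map $z\mapsto e^{-|z|/s}$ is $1/s$-Lipschitz, so $|\mathbb EU-e^{-d/s}|\le2/s\le1/32$.

If $w_a\le i-1/2$, then $d\le s/2$ and $\mathbb EU\ge0.57$. If $w_a\ge i+1/2$, then $d\ge2s-16\ge1.75s$ and $\mathbb EU\le0.21$. Average a constant number of independent copies of $U$, and answer yes if the average is below $0.4$. Chebyshev's inequality gives reliability. ∎

**Proof of Theorem 4.** Each user sends at most one report. It is either the Laplace mechanism applied to a cosine or an indicator, or a randomizer of $\mathcal B$ applied to $F(x)-c$. All parameters depend only on the learner's coins and the earlier reports. ∎

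**Proof of Lemma 4.** For each arm, at most one integer is at distance less than $1/2$ from $w_a$. That integer is congruent to $-\xi$ modulo $T^2$ with probability $T^{-2}$. So all label queries are reliable except with probability $K/T^2$. The algorithm makes at most $3K+T$ searches. Hence all searches succeed with probability at least $1-(4K+T)/T^2\ge1-5/T$. Assume they do, and put $w^*=\max_aw_a$.

*Step 2.* If $y_a\ge2$, then $y_a\le(y_a-1)T^2\le w_a\le e^\Lambda$. Since $\Lambda<T$, all labels are below $T^T$, so $n$ exists. If $n\ge2$, some label is at least $T^{n-1}$, so $(n-1)\log T\le\Lambda$. For $n=1$ this inequality is trivial.

*One probe suffices for a visit.* Use the thresholds $\sigma_1\cdots\sigma_k\,g\,0\cdots0$, for $0\le k\le\min\{|\sigma|,n-1\}$ and all digits $g$. There are at most $nT\le T^2$ of them, and the threshold 0 needs no query. The position of $y_a$ among them determines its digits one by one, up to and including the first digit that leaves or extends $\sigma$.

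*Steps 3 and 4.* Write $\bar\sigma$ for $\sigma$ padded with zeros. We claim that every visit preserves three properties.

1. $\sigma$ is a prefix of some label, and $\bar\sigma$ never decreases.
2. An arm in slot $j$ has a label that begins with $\sigma_1\cdots\sigma_j$.
3. Every dropped arm has label at most $\bar\sigma$.

In the first case of Visit, $y_a\le\bar\sigma$ and nothing else changes. In the second case, $\sigma$ is either extended or raised at digit $k+1$, which gives property 1. Its first $k$ digits are unchanged, which gives property 2. An arm in a slot above $k$ shares those $k$ digits and has the old, smaller digit in position $k+1$. This gives property 3.

By property 2, an arm taken from slot $j$ has $k\ge j$. So it is either dropped or moved to a higher slot. By induction, slots $1,\dots,j$ are empty after iteration $j$ of step 4. At the end every arm has been dropped, and properties 1 and 3 give $y^*=\max_ay_a$.

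*Steps 5 and 6.* We now have $i_0\le w^*\le i_0+T^2$, so Lemma 5(b) gives $w^*-3\le\hat w\le w^*$. With $d=\max_a|\mu_a-\mu_o|$, this reads $2(d+16)\le G\le128(d+16)$. Finally, $d\le\Delta_{\max}\le2d$. ∎

**Proof of Theorem 5.** If $\Lambda\ge T$, the trivial bound $T\Delta_{\max}$ suffices. Otherwise we work on the event of Lemma 4.

A search for arm $a$ costs regret $O(\epsilon^{-2}(\Delta_a+\Delta_o)\log T)$. Steps 2, 3 and 5 make three searches per arm. Since $\mathbb E[K\Delta_o]=\Gamma$, they cost $O(\epsilon^{-2}\Gamma\log T)$ in expectation.

Step 4 makes at most $n$ searches in total, so its cost is
$$O(\epsilon^{-2}\Delta_{\max}\,n\log T)=O\big(\epsilon^{-2}\Delta_{\max}(\log T+\Lambda)\big).$$

The pair $([K],G)$ is valid. If $G>T\ge10^5$, then $\Delta_{\max}\ge16$, and so $G\le256\Delta_{\max}$. Lemmas 2 and 1 complete the proof. ∎

For the lower bounds, consider deterministic rewards $\mu=(\mu_a)$. Let $W$ be the transcript of $t$ rounds, including the learner's coins. Take as base measure the law $P_0$ of $W$ when all rewards are zero. The density of $W$ is a product of one factor per round, each lying in $[e^{-\epsilon},e^\epsilon]$. Grouping these factors by arm gives
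$$p(\omega\mid\mu)=\prod_aA_{a,\omega}(\mu_a),\qquad A_{a,\omega}>0. \tag{3}$$
Each round adds at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ to $\mathrm{KL}(P_\mu\|P_0)$. Hence, for any finitely supported prior on $\mu$,
$$I(\mu;W)\le2\epsilon^2t. \tag{4}$$

Let $\lambda$ be the law on $\{(x,y)\in[L]^2:x>y\}$ given by $\lambda(x,y)=1/(Z(x-y))$, where
$$Z=\sum_{d=1}^{L-1}\frac{L-d}{d}\ge L(\log L-1).$$
Let $\lambda'(x,y)=\lambda(y,x)$ be its mirror image.

**Lemma 8.** Let $L$ exceed an absolute constant. Suppose $W$ has positive densities of the form $p(\omega\mid x,y)=A_\omega(x)B_\omega(y)$. Let $P$ and $P'$ be its laws under $\lambda$ and $\lambda'$. If $I:=I((x,y);W)\le\frac15\log\log L$ under $\lambda$, then $P(E)-P'(E)\le\frac12$ for every event $E$.

*Proof.* Put $\ell=\frac12\log\log L$, and let $p(\omega)$ be the density of $P$. Define
$$r_\omega(x,y)=\frac{p(\omega\mid x,y)}{p(\omega)},\qquad \tilde r_\omega=e^\ell e^{-|\log r_\omega-\ell|}.$$
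Then $0\le\tilde r_\omega\le r_\omega$, and $\tilde r_\omega=r_\omega$ wherever $r_\omega\le e^\ell$.

By the product form, $\log r_\omega(x,y)-\ell=\alpha(x)+\gamma(y)$ for some real functions $\alpha,\gamma$. With $\theta$ standard Cauchy, it follows that
$$\tilde r_\omega(x,y)=e^\ell\,\mathbb E_\theta\big[e^{\mathrm i\theta\alpha(x)}e^{\mathrm i\theta\gamma(y)}\big].$$
Off the diagonal, $\lambda-\lambda'=1/(Z(x-y))$. Applying Lemma 6 for each $\theta$ gives
$$|\mathbb E_\lambda\tilde r_\omega-\mathbb E_{\lambda'}\tilde r_\omega|\le\zeta:=\frac{\pi e^\ell}{\log L-1}.$$
Since $\mathbb E_\lambda r_\omega=1$, we obtain
$$\frac{dP'}{dP}(\omega)=\mathbb E_{\lambda'}r_\omega\ge\mathbb E_\lambda\tilde r_\omega-\zeta\ge1-\mathbb E_\lambda\big[r_\omega\mathbb I\{r_\omega>e^\ell\}\big]-\zeta .$$

Integrating over $E$ against $P$ yields $P(E)-P'(E)\le\mathbb P(\log r>\ell)+\zeta$, where $r=r_W(x,y)$ under the joint law with prior $\lambda$. Under that law $\mathbb E\log r=I$. The negative part of $\log r$ has expectation at most $1/e$, because $z\log(1/z)\le1/e$. By Markov's inequality,
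$$P(E)-P'(E)\le\frac{I+1}{\ell}+\zeta\le\frac25+o(1)\qquad(L\to\infty).\quad∎$$

**Proof of Theorem 6.** Let $L=\lfloor\sqrt D\rfloor$. Arm 1 pays $Lx$ and all other arms pay $Ly$, so the gap lies in $[D^{1/3},D]$. Put
$$t=\min\Big\{T,\Big\lfloor\frac{\log\log L}{10\epsilon^2}\Big\rfloor\Big\}.$$
By (3) and (4), Lemma 8 applies to the first $t$ rounds. Hence $P(a_s\ne1)+P'(a_s=1)\ge1/2$ for every $s\le t$. Under the prior $(\lambda+\lambda')/2$, the expected number of suboptimal pulls is therefore at least $t/4$. Some pair $(x,y)$ attains this, and for that pair $\mathcal R_T\ge t\Delta_{\max}/4$.

Now suppose the randomizers are scheduled in advance. Let $n=\lfloor\frac12\log_3D\rfloor$. Draw independent uniform signs $b_1,\dots,b_n$ and a uniform index $j\in[n]$. Arm 1 pays $\sum_{i\le n}b_i3^{2n-i}$, and the other arms pay $\sum_{i<j}b_i3^{2n-i}$. The gap lies in $[3^n,3^{2n}]\subseteq[D^{1/3},D]$, and arm 1 is optimal exactly when $b_j=1$.

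Put $t=\min\{T,\lfloor n/(16\epsilon^2)\rfloor\}$. Let $V$ consist of the coins and the first $t$ reports that arm 1 would give. The pair $(b,V)$ is independent of $j$. As in (4), $I(b;V)\le2\epsilon^2t$, so the chain rule gives
$$I(b_j;V\mid j,b_{<j})\le2\epsilon^2t/n\le1/8 .$$
The first $t$ actions can be simulated from $(V,j,b_{<j})$ and independent randomness. The binary entropy of $1/4$ is less than $\log2-1/8$. By Fano's inequality, each of these actions is therefore suboptimal with probability at least $1/4$. We conclude as before. ∎

**Proof of Theorem 7.**

*Upper bound.* Run a knockout tournament of $K-1$ duels. A duel applies steps 1–5 of Algorithm 3 to its two arms, followed by steps 1–2 of Algorithm 1 with the resulting $G$. It uses $T'=\lceil10^5K\beta^{-1}\log D\rceil$ in place of $T$ and keeps the arm with the larger $\hat\mu$. The accuracy guarantees for these steps do not require $T'$ to bound the number of pulls.

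Here all labels are below $T'$, so we abort a duel if step 2 does not return $n=1$. Each duel then uses
$$O(\epsilon^{-2}\log T')=O\big(\epsilon^{-2}(\log(1/\beta)+\log\log D)\big)$$
pulls, and it fails with probability at most $7/T'\le\beta/K$.

Consider a successful duel between the best arm and an arm with gap $d\ge200$. Then $G\le256d$, so the estimated difference has error at most $144\max\{1,G/T'\}<d$. Thus the best arm wins every duel it enters.

*Lower bound.* Let $N$ be the budget. First let arm 1 pay 200 and the other arms pay 0. Compare this with the instance in which some arm $a\ne1$ pays 400 instead. Lemma 7 gives $2\beta\ge\frac12\exp(-2\epsilon^2\mathbb EN_a)$. Summing over $a$ yields
$$N=\Omega(K\epsilon^{-2}\log(1/\beta)).$$
This proves the claim when $\log D\le CK^2$, because then $\log\log D=O(\log(1/\beta))$.

Otherwise let $L=\lfloor(D/200)^{1/K}\rfloor-1$, so that $\log L\ge\sqrt{\log D}$. Draw $z_j=(x_j,y_j)$ independently from $\lambda$ for $j<K$. Each arm pays 200 times a $(K-1)$-digit number in base $L+1$:
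$$\text{arm }j<K:\quad x_1\cdots x_{j-1}\,y_j\,0\cdots0,\qquad\qquad\text{arm }K:\quad x_1\cdots x_{K-1}.$$
Arm $K$ is then the unique best arm. If $z_j$ alone is drawn from $\lambda'$, arm $j$ is the unique best arm. In both cases all other gaps lie in $[200,D]$.

Fix $j$ and condition on $z_{<j}$. In (3), the factors of the arms below $j$ do not depend on $z_j$ or $z_{>j}$. The factor of arm $j$ depends only on $y_j$. The remaining factors depend only on $x_j$ and $z_{>j}$. Averaging over the independent variables $z_{>j}$ therefore leaves a density of the form $A_\omega(x_j)B_\omega(y_j)$.

The output is arm $K$ with probability at least $0.9$ when $z_j\sim\lambda$, and at most $0.1$ when $z_j\sim\lambda'$. By Lemma 8, $I(z_j;W\mid z_{<j})\ge\frac15\log\log L$. The chain rule and (4) now give
$$2\epsilon^2N\ge\sum_{j<K}I(z_j;W\mid z_{<j})\ge\frac{K-1}{10}\log\log D.\quad∎$$
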